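\documentclass[pre,reprint,twoside]{revtex4-1}

\usepackage{amsfonts,amsmath,amssymb,mathrsfs,mathtools,amsthm}
\usepackage{titlesec}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\textbfsf}[1]{{\bf \textsf{#1}}}
\newcommand{\head}[1]{\medskip\noindent\textbfsf{#1}}
\titleformat*{\section}{\bfseries\sffamily}
\titleformat*{\subsection}{\bfseries\sffamily}

\def\cov{{\mathrm{cov}}}
\def\var{{\mathrm{var}}}
\def\rank{\operatorname{rank}}
\def\diam{\operatorname{diam}}
\def\BM{{\mathsf B}}
\def\W{{\mathsf W}}
\def\WW{{\mathbf W}}
\def\X{{\mathsf X}}
\def\Y{{\mathsf Y}}
\def\LT{{\mathsf L}}
\def\Sig{{\mathsf S}}
\def\M{{\mathscr M}}
\def\R{{\mathbb R}}
\def\prob{{\mathbf P}}
\def\dd{{\mathrm d}}

\begin{document}

\title{\Large\textbfsf{Exact Brownian forgery of finite patterns and finitely supported dependences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
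Brownian motion can imitate continuous curves approximately, but it realizes only some finite patterns exactly.
Here we determine which ones, among all patterns defined by polynomial equations and inequalities on the values of fractional Brownian fields at distinct nonzero times.
A rank condition is necessary and sufficient for such a pattern to occur with positive probability, critical cases included.
In a semialgebraic family of scale-invariant patterns, all those satisfying the condition almost surely occur together.
We then find the exact number of paths that the Brownian independence test needs on finitely supported laws.
For real variables and $n\geq3$, almost surely, $5n-1$ pairs of Brownian paths detect every dependent law with at most $n$ atoms.
With fewer pairs, every outcome of the test, including apparent independence, is produced by some dependent law with $n$ atoms.
\end{abstract}

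\maketitle
\renewcommand\theequation{\thesection.\arabic{equation}}

\section{INTRODUCTION AND OVERVIEW}
\setcounter{equation}{0}

The roughness of Brownian motion lets it satisfy relations that are out of reach for a generic smooth curve.
Its paths have double points in three dimensions, though not in four, and triple points in the plane, though not in space \cite{DEK,DEKT}.
Brownian paths also serve as statistical probes.
Given two random variables $\X,\Y$ and two independent paths $\BM,\BM'$, one can form the stochastic covariance $\cov[\BM(\X),\BM'(\Y)]$, computed at fixed paths.
Its root mean square is the Brownian covariance, which agrees with distance covariance up to normalization \cite{SRB,SR}.

Starting from L\'evy's forgery of continuous functions, Wens \cite{Wens} showed directly that square-integrable variables are independent iff their stochastic covariance vanishes almost surely (a.s.).
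He suggested running this test by drawing finitely many paths.
He also asked which other processes characterize independence, since his forgery argument uses the Markov property and was not extended to fractional or multiparameter fields.

In that test the law of $(\X,\Y)$ is fixed first and the paths are drawn afterwards.
Once drawn, however, the paths form a fixed instrument, and we may ask how many of them it takes to characterize independence on a whole class of laws.
We answer this question for the laws with at most $n$ atoms, a class that contains every data set of size $n$.
For real variables and $n\geq3$, the answer is $5n-1$ pairs of paths.
With one pair fewer, a forger who knows the paths and may place the atoms anywhere can produce any outcome exactly.
We obtain the corresponding number for all fractional Brownian fields.

A law with $n$ atoms in the plane has only $3n-1$ parameters.
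For generic analytic features, one more measurement than parameters is enough \cite{Amir}.
The excess here arises because each of the $2n$ coordinates is read through a Brownian path and then counts twice, whereas each of the $n-1$ free weights counts once.

Our strategy is to justify this counting for arbitrary semialgebraic relations between the values of the fields.
The resulting \emph{exact forgery theorem} says that a pattern can occur precisely when, in a sense made precise below, neither it nor any of its subpatterns is overdetermined.
It also has geometric consequences.
For instance, a Brownian path in space a.s.~contains similar copies of all noncollinear sets of six points at once, whereas a prescribed set of seven points a.s.~has no such copy.

Several earlier results are close to this theorem.
For independent Markov processes, Fitzsimmons and Salisbury \cite{FS} characterized by a capacity the sets that can be hit jointly, one set at a time.
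For fractional Brownian fields, Talagrand \cite{Talagrand} excluded multiple points in the critical dimension, and his method was developed for other fields and target sets in Refs.~\cite{DMX,DLMX,LSXY}.
Benjamini and Kozma \cite{BK} found that spatial Brownian motion contains arithmetic progressions of length five but not six.
Shmerkin and Suomala \cite{SS} treated whole families of patterns in a different model, fractal percolation.
The negative half of our proof is a soft version of Talagrand's covering argument.
The positive half builds on the moment method for local times \cite{Pitt,Rosen} and on an estimate in the style of Weinberg's power counting \cite{Weinberg}.
What we add is one explicit criterion for all semialgebraic patterns, valid without the Markov property, its simultaneous form, and the exact thresholds of the independence test.

\section{MAIN RESULTS}\label{main}
\setcounter{equation}{0}

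This section states the results and explains the ideas behind them.
The proofs occupy Section \ref{analysis}, with three estimates completed in \ref{completion}.

\subsection{Exact forgery of finite patterns}\label{patterns}

A fractional Brownian field of index $H\in(0,1)$ on $\R^p$ is a continuous centered Gaussian process with $\BM(0)=0$ and
\be \big\langle[\BM(t)-\BM(s)]^2\big\rangle=|t-s|^{2H}\, , \ee
where $\langle\cdot\rangle$ denotes expectation.
Standard two-sided Brownian motion is the case $p=1$, $H=1/2$, and we call $t$ a time in all cases.
A unit cube of times splits into about $\varepsilon^{-p/H}$ cells, on each of which the field moves by about $\varepsilon$.
A free time should thus be worth $p/H$ ordinary parameters.

Consider $N$ \emph{slots}.
Slot $i$ carries a field $\W_i:\R^{p_i}\to\R^{d_i}$ whose components are independent fractional Brownian fields of index $H_i$.
Several slots may carry the same field, and different fields are mutually independent.
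We set
\be Q_i=p_i/H_i\, ,\quad Q=\textstyle\sum_iQ_i\, ,\quad D=\sum_id_i\, , \ee
and, for $t=(t_1,\ldots,t_N)$,
\be \WW(t)=\big(\W_1(t_1),\ldots,\W_N(t_N)\big)\in\R^D\, . \ee
We call $t$ \emph{admissible} if no $t_i$ is zero and slots with the same field have different times.
A \emph{box} $T=\prod_iT_i$ is a product of closed cubes of positive size, and it is admissible if all its points are.
A pattern $\M\subset\R^D$ is \emph{forged} if $\WW(t)\in\M$ for some admissible $t$.

We focus on semialgebraic patterns, i.e., finite unions of sets defined by finitely many polynomial equations and inequalities.
Auxiliary real unknowns are allowed, since projections of semialgebraic sets are semialgebraic \cite{vdD}.
A family $(\M_z)$ is semialgebraic if $\{(z,u):u\in\M_z\}$ is.

A first guess is that $\M$ can be forged when its codimension is less than $Q$.
This is not enough, because the constraints may be concentrated on a few slots.
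The count must be repeated for every subset $I$ of slots.
For a map $\varphi$ into $\R^D$, let $\varphi_I$ collect its components in these slots.
We call $\M$ \emph{flexible} if there is a $C^1$ map $\varphi$ from an open subset of some $\R^e$, $e\geq0$, into $\M$ such that, at some point $\theta_0$,
\be\label{rank} \rank\partial_\theta\varphi_I(\theta_0)>\sum_{i\in I}(d_i-Q_i)\quad\textrm{for all $I\neq\emptyset$}\, . \ee
Finally, for $l\in\mathbb Z$ we write $T^{(l)}=\prod_i2^{l/H_i}T_i$.

\head{Exact forgery theorem.} {\it Let $\M\subset\R^D$ be semialgebraic and $T$ be an admissible box.

{\rm(i)} If $\M$ is not flexible, it is a.s.~not forged.

{\rm(ii)} If $\M$ is flexible, it is forged in $T$ with positive probability.

{\rm(iii)} Let $(\M_z)$ be a semialgebraic family with $\lambda\M_z=\M_z$ for all $\lambda>0$.
Then a.s., simultaneously for all $z$ such that $\M_z$ is flexible, $\M_z$ is forged in $T^{(l)}$ for infinitely many $l$ of each sign.}

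\medskip\noindent
The inequalities \eqref{rank} are strict, so critical patterns are avoided.
For $N$ equal values of one field with exponent $Q_1$ in $\R^d$, they reduce to the known condition $(N-1)d<NQ_1$ for multiple points \cite{Talagrand}.
Part (iii) says that no flexible member of an uncountable family is missed.
It does not prevent the forgery of some exceptional, path-dependent members that are not flexible.

\subsection{Finite sampling of the independence test}\label{test}

Let $\X$ take values in $\R^p$ and $\Y$ in $\R^{p'}$.
Draw independently $k$ fields $\BM_1,\ldots,\BM_k$ of index $H$ on $\R^p$ and $k$ fields $\BM'_1,\ldots,\BM'_k$ of index $H'$ on $\R^{p'}$.
Put $Q_\X=p/H$ and $Q_\Y=p'/H'$.
All that the test sees of a finitely supported law is its \emph{signature}
\be\label{signature} \Sig=\big(\cov[\BM_j(\X),\BM'_j(\Y)]\big)_{1\leq j\leq k}\in\R^k\, . \ee
We call a law dependent if $\X$ and $\Y$ are not independent under it.

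\head{Finite sampling theorem.} {\it Let $n\geq3$ and
\be\label{kappa} \kappa_n=n(Q_\X+Q_\Y)+n-1\, . \ee
The following statements hold a.s.

{\rm(a)} If $k\geq\kappa_n$, every dependent law with at most $n$ atoms has $\Sig\neq0$.
The signatures of all laws with at most $n$ atoms form a Lebesgue null set.

{\rm(b)} If $k<\kappa_n$, every vector of $\R^k$ is the signature of a dependent law with $n$ atoms.
This law can be obtained from any given law with $n$ atoms by an arbitrarily small perturbation of its atoms and weights, followed by a rescaling of $\X$ and $\Y$.
For the zero signature, the atoms can be taken in any neighborhood of the origin.

The same holds for data sets of size $n$, i.e., equal and unperturbed weights $1/n$ with repetitions allowed, if $\kappa_n$ is replaced by $n(Q_\X+Q_\Y)$.}

\medskip\noindent
Standard Brownian motion thus requires $5n-1$ pairs of paths for laws and $4n$ for data sets.
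The fields that underlie multivariate distance covariance ($H=H'=1/2$) require $(2p+2p'+1)n-1$ pairs for laws.

The restriction $n\geq3$ is needed.
With two atoms each covariance factors into an increment of $\BM_j$ times an increment of $\BM'_j$, and the subpatterns decide.
The least $k$ that detects all dependent laws is then
\be\label{two} \lceil2Q_\X\rceil+\lceil2Q_\Y\rceil-1\, , \ee
which equals $7$ for standard Brownian motion.

The forger need not control the whole sample.
A few fabricated observations suffice, however many genuine ones there are.

\head{Forgery by added observations.} {\it Let $\nu\geq2$.
If $k<\nu(Q_\X+Q_\Y)$, then a.s.~every nonempty data set can be given any signature by appending $\nu$ observations.
Otherwise, a.s., the signatures reachable in this way from any one data set form a Lebesgue null set.}

\medskip
One may also use the paths more efficiently by crossing them.
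Suppose that we draw $k$ fields for $\X$ and $k'$ for $\Y$, and measure all $kk'$ covariances $\cov[\BM_j(\X),\BM'_{j'}(\Y)]$.

\head{Crossed independence test.} {\it Let $n\geq2$.
Almost surely, these covariances detect every dependent law with at most $n$ atoms iff}
\be\label{crossed} k\geq n(Q_\X+1)-2\quad\textit{and}\quad k'\geq n(Q_\Y+1)-2\, . \ee

\noindent
So the number of paths must still grow linearly with $n$, although the number of measurements is now quadratic in it.
For standard Brownian motion and $k=k'$, the smallest invisible dependent law has $\lfloor(k+5)/3\rfloor$ atoms.

These results concern exact values, and they make no claim about statistical power.
No finite $k$ gives a uniform relative margin: by the recurrence lemma of Section \ref{prelim}, the ratio of $|\Sig|$ to its root mean square is a.s.~arbitrarily small on suitable laws with two atoms.
Also, reaching an arbitrary signature uses the freedom to place atoms far away.
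We do not determine the threshold for a prescribed nonzero signature in a prescribed bounded domain.

\subsection{Brownian geometry revisited}\label{geometry}

The same counting applies to means.
Gauss quadrature integrates $2n-1$ nonconstant monomials with $n$ nodes.
For standard Brownian paths the corresponding number is $3n-2$.

\head{Brownian quadrature.} {\it Let $n\geq1$.
If $k<n(Q_\X+1)-1$, then a.s.~every law of $\X$ for which $\BM_1(\X),\ldots,\BM_k(\X)$ are integrable shares these $k$ means with a law on $\R^p$ having $n$ atoms.
Otherwise this a.s.~fails for some finitely supported law.}

\medskip
The subsets in condition \eqref{rank} come fully into play when we look for similar copies of a finite set, i.e., its images under isometries and dilations.

\head{Forgery of shapes.} {\it Consider the finite sets $A\subset\R^d$ such that every subset of $m\geq2$ points, with affine span of dimension $a$, satisfies
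\be\label{shape} (d-2)m<d+1+ad-\tfrac12a(a+1)\, . \ee
Almost surely, a standard Brownian path in $\R^d$ run for unit time contains similar copies of all these sets.
It a.s.~contains no similar copy of any other prescribed finite set.}

\medskip\noindent
For $d=3$ the condition allows at most six points, of which at most five are collinear.
This includes the theorem on progressions \cite{BK}, and shows that the path visits the vertices of a regular octahedron but not those of a cube.
In every dimension $d\geq4$ it contains five equidistant points, and in no dimension does it contain six.

\section{MATHEMATICAL ANALYSIS}\label{analysis}
\setcounter{equation}{0}

We first prove the two halves of the exact forgery theorem and then turn to its consequences.
Positive constants $c,C$ may change from line to line.

\subsection{Shifts, nondeterminism, and recurrence}\label{prelim}

We recall three standard properties, which replace the Markov property.
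Let $\BM$ be a fractional Brownian field and $\psi$ a smooth compactly supported function with $\psi(0)=0$.
The variance $|t|^{2H}$ is proportional to $\int\dd\xi\,|\mathrm e^{\mathrm i\xi\cdot t}-1|^2|\xi|^{-p-2H}$.
Fourier inversion and the Cauchy-Schwarz inequality therefore give, for finite sums,
\be\label{CM}\begin{split} \Big|\sum_b\alpha_b\psi(s_b)\Big|^2\leq{}&C\,\Big\langle\Big[\sum_b\alpha_b\BM(s_b)\Big]^2\Big\rangle\\ &\times\int\dd\xi\,|\widehat\psi(\xi)|^2|\xi|^{p+2H}\, .\end{split}\ee
Thus $\psi$ belongs to the Cameron-Martin space, so $\BM+\psi$ and $\BM$ have equivalent laws.
On an admissible box $T$ we can choose such functions with any constant values on the cubes $T_i$.
This gives the \emph{shift property}: for each $h\in\R^D$, the restrictions of $\WW+h$ and $\WW$ to $T$ have equivalent laws.

If instead $\psi$ is a bump of height one and radius $r$ centered at $s$, the integral in Eq.~\eqref{CM} equals $Cr^{-2H}$.
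This gives Pitt's local nondeterminism \cite{Pitt},
\be\label{LND} \var[\BM(s)\,|\,\BM(s_1),\ldots,\BM(s_m)]\geq c\min_{0\leq b\leq m}|s-s_b|^{2H} , \ee
where $s_0=0$.

Lastly, define the rescaled fields
\be\label{scaling} \W_i^{(l)}(s)=2^{-l}\,\W_i(2^{l/H_i}s)\, ,\quad l\in\mathbb Z\, , \ee
and let $\WW^{(l)}$ be built from them.

\head{The recurrence lemma.} {\it If an event concerning the fields has positive probability, then a.s.~the rescaled fields realize it for infinitely many $l$ of each sign.}

\head{Proof.}
Rescaling preserves the joint law.
At fixed times, the covariance between a component of $\W_i$ and one of $\W_i^{(l)}$ is $\mathcal O(2^{-l}+2^{l-l/H_i})$, which tends to zero as $l\to\infty$.
The fields are Gaussian, so rescaling is mixing on bounded continuous functions of finitely many values.
These functions are dense in $L_2$, so rescaling is ergodic.
Birkhoff's theorem, applied in both directions, concludes.
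\qed

\subsection{Avoidance of thin patterns}\label{avoid}

The range of $\WW$ has Hausdorff dimension at most $Q$.
To treat critical patterns we need slightly more.

\head{The thinness lemma.} {\it For every box $T$, admissible or not, $\WW(T)$ has a.s.~zero $Q$-dimensional Hausdorff measure.}

\medskip\noindent
The reason is that, around a typical time, there are small scales at which the fields imitate the zero function.
Covering at those scales gains an arbitrarily small factor.
The details are in \ref{completion}.1.

Now take $\delta\leq1$.
The product of a set of diameter $\delta$ with a unit cube of $\R^r$ is covered by $C\delta^{-r}$ sets of diameter $C\delta$.
So $\WW(T)\times\R^r$ has zero $(Q+r)$-dimensional measure, and countably many boxes cover all times.
Hence a.s., for all locally Lipschitz maps $F:\R^D\times\R^r\to\R^k$ with $k\geq Q+r$,
\be\label{null} \big\{F(\WW(t),w):\textrm{all $t$, $w$}\big\}\ \textrm{is Lebesgue null.} \ee

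\head{The avoidance lemma.} {\it A semialgebraic pattern with $\dim\M\leq D-Q$ is a.s.~not forged.}

\head{Proof.}
The set $\M$ is a finite union of $C^1$ images $\varphi(\R^r)$ with $r\leq D-Q$ \cite{vdD}.
Fix an admissible box $T$.
By Eq.~\eqref{null} with $F(u,w)=\varphi(w)-u$, the difference set $\M-\WW(T)$ is a.s.~null in $\R^D$.
The Fubini-Tonelli theorem then provides a fixed $h$ such that $\WW(T)+h$ a.s.~misses $\M$.
By the shift property, so does $\WW(T)$.
Countably many admissible boxes cover all admissible times.
\qed

\subsection{Local exact forgery}\label{local}

The positive half is proven directly for a small family of patterns.

\head{Exact forgery theorem (local version).} {\it Let $\varphi(\theta,z)\in\R^D$ be $C^1$ near $(\theta_0,z_0)\in\R^e\times\R^q$, and assume that $\varphi(\cdot,z_0)$ satisfies Eq.~\eqref{rank} at $\theta_0$.
Let $T$ be an admissible box and $\Theta$ a small enough closed ball around $\theta_0$.
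Then for some $\delta>0$,}
\be\label{localevent} \prob\big[\,\WW(T)\cap\varphi(\Theta,z)\neq\emptyset\, ,\ \forall\,|z-z_0|\leq\delta\,\big]>0\, . \ee

\head{Proof.}
Let $g_\varepsilon$ be the centered Gaussian density on $\R^D$ with covariance $\varepsilon^2\mathrm{Id}$, where $0<\varepsilon\leq1$.
We count approximate forgeries with
\be\label{LT} \LT_\varepsilon(z)=\int_T\dd t\int_\Theta\dd\theta\ g_\varepsilon\big(\WW(t)-\varphi(\theta,z)\big)\, . \ee
(If $e=0$, the inner integral is an evaluation.)
In \ref{completion}.3 we find $\gamma>0$ such that, for every even $m$ and all $z,z'$ in a fixed ball around $z_0$,
\begin{gather}
\label{mom1} \langle\LT_\varepsilon(z_0)\rangle\geq c_0>0\, ,\quad\langle\LT_\varepsilon(z_0)^2\rangle\leq C\, ,\\
\label{mom2} \big\langle[\LT_\varepsilon(z)-\LT_\varepsilon(z')]^m\big\rangle\leq C_m|z-z'|^{\gamma m}\, .
\end{gather}
None of the constants depends on $\varepsilon$.

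By Eq.~\eqref{mom1} and the Paley-Zygmund inequality, $\LT_\varepsilon(z_0)\geq c_0/2$ with probability at least some $2\pi_0>0$.
Choose $m$ with $\gamma m>q$.
Kolmogorov's continuity estimate and Eq.~\eqref{mom2} give
\be \Big\langle\sup_{|z-z_0|\leq\delta}|\LT_\varepsilon(z)-\LT_\varepsilon(z_0)|^m\Big\rangle\leq C\delta^{\gamma m}\, . \ee
We can therefore fix $\delta$ so that, for each $\varepsilon$, the bound $\LT_\varepsilon\geq c_0/4$ holds throughout the ball $|z-z_0|\leq\delta$ with probability at least $\pi_0$.

With probability at least $\pi_0$, this happens for infinitely many $\varepsilon\in\{1,\frac12,\frac13,\ldots\}$.
On that event, the compact sets $\WW(T)$ and $\varphi(\Theta,z)$ meet for every $z$ in the ball, since otherwise $\LT_\varepsilon(z)$ would tend to zero.
\qed

\subsection{From local to global forgery}\label{global}

We use two facts from semialgebraic geometry (Ref.~\cite{vdD}, Chapters 3, 6, and 7).

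The first is $C^1$ cell decomposition.
A semialgebraic family is a finite union of cells.
Each cell lies over a set $Z$ of parameters that is $C^1$-diffeomorphic to a Euclidean space.
Its fiber over $z\in Z$ is $\varphi(\R^e,z)$, for a semialgebraic $C^1$ map $\varphi$ on $\R^e\times Z$.

The second is that, if a semialgebraic $C^1$ map has rank at most $r$ on a semialgebraic set, the image of this set has dimension at most $r$.
(Otherwise semialgebraic choice would give a $C^1$ right inverse on a cell of larger dimension, contradicting the chain rule.)

\head{Proof of the exact forgery theorem.}
Write $\M$ as a finite union of cells $\varphi(\R^e)$.
If $\M$ is not flexible, each of these maps violates Eq.~\eqref{rank} everywhere.
So $\R^e$ is covered by the semialgebraic sets
\be \Theta_I=\big\{\theta:\rank\partial_\theta\varphi_I(\theta)\leq\textstyle\sum_{i\in I}(d_i-Q_i)\big\} \ee
with $I\neq\emptyset$.
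By the second fact, the avoidance lemma applies to $\varphi_I(\Theta_I)$ and the slots in $I$.
Hence $\varphi(\Theta_I)$ is a.s.~not forged, which proves (i).

Part (ii) is the local version with no parameter $z$.

For (iii), decompose the family into cells.
For each cell, let $Z^*$ be the set of $z\in Z$ such that $\varphi(\cdot,z)$ satisfies Eq.~\eqref{rank} somewhere.
If $\M_z$ is flexible, then $z$ lies in one of the sets $Z^*$, because otherwise the proof of (i) would contradict (ii).
By the local version, each point of $Z^*$ has a neighborhood in $Z$ whose patterns are all forged in $T$ with positive probability.
Countably many such neighborhoods cover $Z^*$.
We apply the recurrence lemma to each of them.
Since $\M_z$ is scale invariant, $\WW^{(l)}$ forges it in $T$ iff $\WW$ forges it in $T^{(l)}$.
\qed

\medskip
For a pattern that is unchanged when a constant is added to each field, the exclusion of time zero can be dropped in (i) and in the avoidance lemma.
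It suffices to apply them to the fields $\W_i(s+\cdot)-\W_i(s)$ for all rational $s$.
We use this remark below without further mention.

\head{Proof of the forgery of shapes.}
Take one slot per point of $A$, all with the same motion, and let $\M_A$ be the set of labeled similar copies of $A$.
For each cardinality, this is a semialgebraic family of scale-invariant patterns.
A copy of a subset whose span has dimension $a\geq1$ is specified by a point, a scale, and an orthonormal $a$-frame.
These copies thus form a manifold whose dimension is the right-hand side of Eq.~\eqref{shape}.

If Eq.~\eqref{shape} fails for a subset, the avoidance lemma applies to it.
Otherwise, let $\varphi$ be the orbit map of the similarity group, in a chart.
Each $\varphi_I$ is an orbit map too, so its rank is the dimension of its orbit.
Hence Eq.~\eqref{rank} holds, the condition for single points being $d>d-2$.
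We conclude by (iii), with a box of positive times and $l\to-\infty$.
\qed

\subsection{Counting the paths}\label{counting}

In the statistical applications every slot acts on every equation, so only one of the conditions \eqref{rank} needs attention.

\head{The solvability lemma.} {\it Let $F(u,w,z)\in\R^k$ be $C^1$ near a zero $(u^0,w^0,0)\in\R^D\times\R^r\times\R^q$.
Assume that, at this point, the derivative of $F$ with respect to each single slot has rank $k$, and that
\be\label{budget} k<Q+\rank\partial_wF\, . \ee
Fix an admissible box $T$ and a neighborhood $\Omega$ of $w^0$.
Then there is $\delta>0$ such that a.s., for infinitely many $l$ of each sign, the equation $F(\WW^{(l)}(t),w,z)=0$ has a solution $(t,w)\in T\times\Omega$ for all $|z|\leq\delta$.}

\head{Proof.}
The implicit function theorem parameterizes the nearby zeros as $u=\varphi(\theta,z)$, $w=\omega(\theta,z)$.
At the base point, the image of $\partial_\theta\varphi$ is the space of vectors $\dot u$ such that $\partial_uF\,\dot u$ lies in the image of $\partial_wF$.
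Its codimension is $k-\rank\partial_wF<Q$, which is Eq.~\eqref{rank} for the full set of slots.
If $I$ omits a slot, any variation of the slots in $I$ can be compensated in that slot.
So $\partial_\theta\varphi_I$ is onto and Eq.~\eqref{rank} holds again.
The local version and the recurrence lemma conclude.
\qed

\medskip
Next we compute the rank contributed by the weights.
For $u,v\in\R^n$ and positive weights $w$ with sum one, write
\be \Gamma_w(u,v)=\textstyle\sum_iw_iu_iv_i-\big(\sum_iw_iu_i\big)\big(\sum_iw_iv_i\big)\, . \ee
This is an inner product on $E=\{u:\sum_iw_iu_i=0\}$.
Call $(u,v)$ a \emph{good pair} if $u,v\in E$ are orthogonal and have no zero entry.
At such a pair,
\be\label{derivs} \partial_{u_i}\Gamma_w=w_iv_i\neq0\, ,\quad\partial_{v_i}\Gamma_w=w_iu_i\neq0\, , \ee
and the derivative along a weight variation $\dot w$, with $\sum_i\dot w_i=0$, is $\sum_i\dot w_iu_iv_i$.

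\head{The weight lemma.} {\it For $n\geq3$, the forms $\dot w\mapsto\sum_i\dot w_iu_iv_i$ given by good pairs span the dual of the $(n-1)$-dimensional space of weight variations.}

\head{Proof.}
Take nonzero orthogonal $u,v\in E$.
Since $\dim E\geq2$, each entry of $Ru$ or $Rv$ is a nontrivial analytic function of the rotation $R$ of $E$.
So good pairs are dense among orthogonal pairs.

Suppose that all the forms vanish at $\dot w$.
The symmetric bilinear form $\sum_i\dot w_iu_iv_i$ then vanishes on all orthogonal pairs of $E$, so it equals $\lambda\Gamma_w$ on $E$ for some $\lambda$.
Given $i$, choose two other indices $i'\neq i''$ and nonzero $u,v\in E$ supported on $\{i,i'\}$ and $\{i,i''\}$, respectively.
This gives $\dot w_i=\lambda w_i$.
Summing over $i$ yields $\lambda=0$, hence $\dot w=0$.
\qed

\head{Proof of the finite sampling theorem.}
(a) Consider a law with at most $n$ atoms, under which $\X$ takes $n_\X$ distinct values and $\Y$ takes $n_\Y$.
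Use one slot for each of these values, with the field $(\BM_j)_{j\leq k}$ or $(\BM'_j)_{j\leq k}$.
Let $\Delta$ be the $n_\X\times n_\Y$ matrix of joint probabilities minus products of marginals.
Then $\Sig_j=u_j^{\top}\Delta v_j$, where $u_j$ and $v_j$ list the values of $\BM_j$ and $\BM'_j$.

The matrices $\Delta$ of dependent laws are nonzero and form a semialgebraic set of dimension at most $n-1$.
For each of them, $\Sig=0$ defines a product of $k$ proper quadrics, of dimension at most $D-k$.
The union of these sets thus has dimension at most $D-k+n-1$.
This is at most $D-Q$, because $Q=n_\X Q_\X+n_\Y Q_\Y$ and $k\geq\kappa_n$.
The avoidance lemma applies to each of the finitely many pairs $(n_\X,n_\Y)$.
The statement on null sets is Eq.~\eqref{null} with $2n$ slots and $r=n-1$.

(b) Use $n$ slots for each variable.
Fix an admissible box $T$ and positive weights $w^0$, and set
\be F_j=\Gamma_w(u_j,v_j)-z_j\, ,\quad1\leq j\leq k\, . \ee
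By the weight lemma, we can choose $k$ good pairs for $w^0$ at which $\partial_wF$ has rank $\min(k,n-1)$.
Then $k<\kappa_n$ implies Eq.~\eqref{budget}.
By Eq.~\eqref{derivs}, the derivative in each slot is an invertible diagonal matrix.
So the solvability lemma applies.

A solution $(x_1,\ldots,x_n,y_1,\ldots,y_n,w)$ at scale $l$ defines a law with weights $w_i$ and atoms $(2^{l/H}x_i,2^{l/H'}y_i)$, whose signature is $4^lz$.
It is dependent, since the $x_i$ are distinct and so are the $y_i$.
Letting $l\to\infty$ reaches every signature, and letting $l\to-\infty$ gives the zero signature near the origin.
Finally, we let $T$, $w^0$, and $\Omega$ run through countably many rational choices, which approximate every law with $n$ atoms.

For data sets, there are only finitely many matrices $\Delta$ in (a), we take $r=0$ in Eq.~\eqref{null}, and there is no variable $w$ in (b).
The term $n-1$ therefore disappears from both counts.
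\qed

\head{Proof of Eq.~\eqref{two}.}
A law with two atoms is dependent iff $x_1\neq x_2$ and $y_1\neq y_2$.
Its signature vanishes iff, for some set $J$ of indices, $\BM_j(x_1)=\BM_j(x_2)$ for $j\in J$ and $\BM'_j(y_1)=\BM'_j(y_2)$ for $j\notin J$.
By the exact forgery theorem, such double points a.s.~exist if $|J|<2Q_\X$ and $k-|J|<2Q_\Y$, and a.s.~do not otherwise.
A suitable $J$ exists iff $k\leq\lceil2Q_\X\rceil+\lceil2Q_\Y\rceil-2$.
\qed

\head{Proof of the forgery by added observations.}
Fix the final sample size $n>\nu$.
Let $a_j$, $b_j$, and $c_j$ be the sums of $\BM_j(x)$, $\BM'_j(y)$, and their product over the original observations.
Write the field values at the new observations as $2^lu_j$ and $2^lv_j$, with $u_j,v_j\in\R^\nu$.
With $\boldsymbol1=(1,\ldots,1)$, the equation $\Sig=z$ becomes
\be\begin{split} n\,u_j\cdot v_j-(\boldsymbol1\cdot u_j+2^{-l}a_j)&(\boldsymbol1\cdot v_j+2^{-l}b_j)\\ &=4^{-l}(n^2z_j-nc_j)\, .\end{split}\ee
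We treat $2^{-l}a_j$, $2^{-l}b_j$, and the right-hand sides as the small parameters of the solvability lemma.
They tend to zero as $l\to\infty$, whatever the data and $z$.

At zero parameters the equations read $u_j^\top Gv_j=0$, where $G=n\,\mathrm{Id}-\boldsymbol1\boldsymbol1^\top$ is positive definite.
Since $\nu\geq2$, the rotation argument of the weight lemma gives a $G$-orthogonal pair for which $Gu$ and $Gv$ have no zero entry.
Taking this pair for every $j$, the solvability lemma applies with $2\nu$ slots and no $w$.
The converse is Eq.~\eqref{null}.
\qed

\head{Proof for the crossed test.}
The affinely dependent $m$-tuples in $\R^k$, $m\geq2$, form a set of dimension at most $(m-1)k+m-2$.
Under Eq.~\eqref{crossed}, the avoidance lemma thus shows that the values of $(\BM_j)_{j\leq k}$ at any $m\leq n$ distinct times are affinely independent.
The same holds for $(\BM'_j)_{j\leq k'}$.
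The matrix of covariances is $U^\top\Delta V$, where the rows of $U$ and $V$ list these values.
Both $U^\top$ and $V^\top$ are injective on vectors with zero sum, and the rows and columns of $\Delta$ have zero sum.
So $U^\top\Delta V=0$ forces $\Delta V=0$, and then $\Delta=0$.

Conversely, suppose that $k<n(Q_\X+1)-2$, the other case being symmetric.
Take $n$ slots with values $u_i\in\R^k$ and $F=\sum_iw_iu_i$.
Here $w$ ranges over the vectors with zero sum, near one $w^0$ with no zero entry.
Choose the $u_i^0$ so that $w\mapsto\sum_iw_iu_i^0$ vanishes at $w^0$ and has rank $\min(k,n-2)$ on these vectors.
The solvability lemma yields distinct $x_i$ and nonzero $w_i$ with $\sum_iw_i\BM_j(x_i)=0$ for all $j$.

Fix $y_+\neq y_-$ and put a mass proportional to $|w_i|$ at $(x_i,y_\pm)$, according to the sign of $w_i$.
Then $\Y$ is a nonconstant function of $\X$.
Yet each $\BM_j(\X)$ has the same mean given $\Y=y_+$ as given $\Y=y_-$, so all covariances vanish.
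\qed

\head{Proof for Brownian quadrature.}
Take $F=\sum_iw_iu_i-z$, with positive weights of sum one.
Choose points $u_i^0\in\R^k$ with barycenter zero for $w^0$ and affine span of dimension $\min(k,n-1)$.
If $k<n(Q_\X+1)-1$, the solvability lemma with $l\to\infty$ shows that every vector of $\R^k$ is the vector of means of a law with $n$ atoms.
Otherwise these vectors form a null set by Eq.~\eqref{null}, while laws with sufficiently many atoms reach all of $\R^k$ by the first case.
\qed

\appendix
\renewcommand\thesection{Appendix \Alph{section}}

\section{COMPLETION OF PROOFS}\label{completion}
\renewcommand\theequation{\Alph{section}.\arabic{equation}}
\setcounter{equation}{0}

\subsection{The thinness lemma}

For $l\geq0$, cut each $T_i$ into subcubes by halving its side $\lceil l/H_i\rceil$ times.
We call the products of these subcubes the cells of level $l$.
The partitions are nested, and a cell $K$ of level $l$ satisfies
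\be\label{cell} |K|\geq c\,2^{-lQ}\, ,\quad\big\langle[\diam\WW(K)]^{2Q}\big\rangle\leq C\,2^{-2lQ}\, . \ee
The second bound follows from self-similarity, stationarity of increments, and Fernique's theorem.
Fix $\eta>0$ and call $K$ \emph{quiet} if $\diam\WW(K)\leq\eta2^{-l}$.
Let $P_{l,L}(t)$ be the probability that $t$ lies in no quiet cell of levels $l,\ldots,l+L$.

\head{Most times lie in a quiet cell.}
For admissible $t$, hence for almost every $t\in T$, consider
\be \mathsf V_i^l(s)=2^l\big[\W_i(t_i+2^{-l/H_i}s)-\W_i(t_i)\big]\, . \ee
Each $\mathsf V_i^l$ has the law of $\W_i$, so the joint laws are tight for locally uniform convergence.
For two slots with the same field, the cross-covariances are $\mathcal O(2^{2l-2l/H_i})$, because $|\cdot|^{2H_i}$ is smooth away from zero.
Thus $(\mathsf V_i^l)_i$ converges in law to $N$ \emph{independent} fields as $l\to\infty$.

Put $R=\max_i\diam T_i$.
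A cell of level $l+l'$ containing $t$ is quiet as soon as
\be\label{quiet} \max_i\sup_{|s|\leq R}\big|2^{l'}\mathsf V_i^l(2^{-l'/H_i}s)\big|<\eta/(2N)\, . \ee
For the limiting fields and $l'=0$, this event has positive probability, since zero lies in the support of a centered Gaussian measure.
By the recurrence lemma, the probability $\pi_L$ that it fails for these fields at all $0\leq l'\leq L$ tends to zero as $L\to\infty$.
This failure event is closed, so
\be\label{piL} \limsup_{l\to\infty}P_{l,L}(t)\leq\pi_L\, . \ee

\head{The covering.}
Cover $T$ by the maximal quiet cells of levels $l,\ldots,l+L$ and by the remaining cells of level $l+L$.
The former have disjoint interiors, so by Eq.~\eqref{cell} they contribute at most $C\eta^Q$ to $\sum_K[\diam\WW(K)]^Q$.
For the latter we use the Cauchy-Schwarz inequality and Eq.~\eqref{cell}.
Altogether,
\be \Big\langle\sum_K[\diam\WW(K)]^Q\Big\rangle\leq C\eta^Q+C\!\int_T\!\dd t\,P_{l,L}(t)^{1/2} . \ee
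Let $l\to\infty$ using Eq.~\eqref{piL} and the reverse Fatou lemma, then $L\to\infty$, and then $\eta\to0$.
We obtain covers of $\WW(T)$ whose sums tend to zero in mean, and thus a.s.~along a subsequence.
\qed

\subsection{Power counting}

In the setting of Section \ref{local}, let $\rho(I)$ be the rank of $\partial_\theta\varphi_I$ at $(\theta_0,z_0)$.
By Eq.~\eqref{rank}, we can fix $\beta\in(0,1)$ with
\be\label{beta} \rho(I)\geq\textstyle\sum_{i\in I}(d_i-Q_i+\beta)\quad\textrm{for all $I$}\, . \ee
We claim that, for small enough closed balls $\Theta$ and $Z$ around $\theta_0$ and $z_0$, and for each $c>0$,
\be\label{power} \int_\Theta\dd\theta\prod_i\frac{\mathrm e^{-c|\varphi_i(\theta,z)-y_i|^2/r_i^2}}{r_i^{d_i}}\leq C\prod_ir_i^{\beta-Q_i} \ee
uniformly in $z\in Z$, $y\in\R^D$, and $0<r_i\leq1$.

There are finitely many orderings of the $r_i$, so we may assume $r_1\leq\cdots\leq r_N$.
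Write $\rho_i=\rho(\{1,\ldots,i\})$ and $\rho_0=0$.
Select successively $\rho_i-\rho_{i-1}$ components of each $\varphi_i$, so that all selected components have independent $\theta$-differentials at the base point.
Complete them by some components of $\theta$ into a coordinate system.
By the inverse function theorem, this change of variables is injective on $\Theta$ with Jacobian bounded below, uniformly in $z\in Z$, if the balls are small.

We keep only the Gaussian factors of the selected components and integrate.
This bounds the left-hand side of Eq.~\eqref{power} by $C\prod_ir_i^{\rho_i-\rho_{i-1}-d_i}$.
The numbers $\ell_i=-\log r_i$ are nonnegative and nonincreasing, and we set $\ell_{N+1}=0$.
Summation by parts and Eq.~\eqref{beta} give
\be\begin{split} \sum_i(\rho_i-\rho_{i-1})\ell_i&=\sum_i\rho_i(\ell_i-\ell_{i+1})\\ &\geq\sum_i(d_i-Q_i+\beta)\ell_i\, ,\end{split}\ee
which proves the claim.

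\subsection{Moment bounds \eqref{mom1} and \eqref{mom2}}

Constants may now depend on $m$, but not on $\varepsilon$ or on the times.
For $t^1,\ldots,t^m\in T$ and $y^1,\ldots,y^m\in\R^D$, let
\be f(y^1,\ldots,y^m)=\Big\langle\prod_{a=1}^mg_\varepsilon\big(\WW(t^a)-y^a\big)\Big\rangle\, . \ee
This is the density of the Gaussian vector $(\WW(t^a)+\varepsilon\xi^a)_a$, where the $\xi^a$ are independent standard Gaussian vectors.
We denote its covariance matrix by $\Sigma$.
Put $\sigma_i(a,b)=\varepsilon+|t_i^a-t_i^b|^{H_i}$, which obeys the triangle inequality, and
\be r_i^a=1\wedge\min_{b<a}\sigma_i(a,b)\, ,\quad s_i^a=1\wedge\min_{b\neq a}\sigma_i(a,b)\, , \ee
with $r_i^1=1$.

\head{Bound on the density.}
The cube $T_i$ is at positive distance from the origin and from the cubes of the other slots with the same field.
Order the coordinates of the Gaussian vector by increasing $a$.
By Eq.~\eqref{LND}, a coordinate with labels $(a,i)$ has conditional variance at least $c(r_i^a)^2$ given the preceding coordinates, and at least $c(s_i^a)^2$ given all the others.
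The first bound implies
\be\label{det} (\det\Sigma)^{-1/2}\leq C\Lambda\, ,\quad\Lambda=\textstyle\prod_{a,i}(r_i^a)^{-d_i}\, . \ee

For $a\geq2$, let $b=b(a,i)<a$ minimize $\sigma_i(a,b)$.
The difference of corresponding coordinates with labels $(a,i)$ and $(b,i)$ has variance at most $C(r_i^a)^2$.
Moreover $y^\top\Sigma^{-1}y\geq(\alpha\cdot y)^2/\alpha^\top\Sigma\alpha$ for every $\alpha\neq0$.
Averaging this inequality over all these differences gives
\be\label{density} f(y)\leq C\Lambda\exp\Big(-c\sum_{a\geq2}\sum_i\frac{|y_i^a-y_i^{b(a,i)}|^2}{(r_i^a)^2}\Big)\, . \ee

\head{Bound on its differences.}
Let $\nabla f$ be the alternating sum of $f$ over the $2^m$ corners where each $y^a$ equals $\varphi(\theta^a,z)$ or $\varphi(\theta^a,z')$.
The left-hand side of Eq.~\eqref{mom2} is the integral of $\nabla f$ over $T^m\times\Theta^m$.

The derivatives of the standard Gaussian density are bounded, so
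\be |\partial_{h_1}\cdots\partial_{h_m}f|\leq C(\det\Sigma)^{-1/2}\textstyle\prod_a|\Sigma^{-1/2}h_a|\, . \ee
We take for $h_a$ the vector $\varphi(\theta^a,z)-\varphi(\theta^a,z')$ placed in block $a$, whose length is at most $C|z-z'|$.
Each diagonal entry of $\Sigma^{-1}$ is the inverse of a conditional variance given all other coordinates.
Hence $|\Sigma^{-1/2}h_a|\leq C|z-z'|\prod_i(s_i^a)^{-1}$.

We now compare $s_i^a$ with $r_i^a$.
Fix $i$ and $\tau<1/m$, and join $a\neq b$ whenever $\sigma_i(a,b)\leq\tau$.
The indices with $s_i^a\leq\tau$ make up the connected components of size at least two.
In each such component, all indices but the first have $r_i^a\leq m\tau$.
Therefore
\be \#\{a:s_i^a\leq\tau\}\leq2\,\#\{a:r_i^a\leq m\tau\}\, . \ee
Integrating against $\dd\tau/\tau$, and bounding the left-hand side by $m$ for $1/m\leq\tau\leq1$, gives $\prod_as_i^a\geq m^{-m}\prod_a(r_i^a)^2$.
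Thus
\be\label{difference} |\nabla f|\leq C\Lambda\,|z-z'|^m\textstyle\prod_{a,i}(r_i^a)^{-2}\, . \ee

\head{Integration.}
Set $\gamma=\beta/4$, which does not depend on $m$.
Bound $|\nabla f|^\gamma$ by Eq.~\eqref{difference}, and $|\nabla f|^{1-\gamma}$ by Eq.~\eqref{density} at each corner.
At each corner we integrate over $\theta^m$, then $\theta^{m-1}$, and so on.
Since $b(a,i)<a$, each step with $a\geq2$ is an instance of Eq.~\eqref{power}, and the last step contributes a constant.
We obtain
\be\label{last} \int_{\Theta^m}|\nabla f|\leq C|z-z'|^{\gamma m}\prod_{a,i}(r_i^a)^{\beta/2-Q_i}\, . \ee
Furthermore,
\be (r_i^a)^{\beta/2-Q_i}\leq1+\textstyle\sum_{b<a}|t_i^a-t_i^b|^{H_i\beta/2-p_i}\, , \ee
and the integral of the right-hand side over $t_i^a\in T_i$ is bounded uniformly in the earlier times.
Integrating Eq.~\eqref{last} over $t^m$, then $t^{m-1}$, and so on, proves Eq.~\eqref{mom2}.

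The same integration, applied to Eq.~\eqref{density} alone with $m=2$, gives the upper bound in Eq.~\eqref{mom1}.
For the lower bound take $m=1$.
Then $\Sigma$ is bounded and its determinant is bounded below by Eq.~\eqref{det}.
So $f$ is bounded below on the compact set $\varphi(\Theta,z_0)$, uniformly in $t\in T$ and $\varepsilon$.
\qed

\begin{thebibliography}{99}

\bibitem{DEK} A.~Dvoretzky, P.~Erd\H{o}s, and S.~Kakutani, \emph{Double points of paths of Brownian motion in $n$-space}, Acta Sci.~Math.~(Szeged) \textbf{12}, 75 (1950).

\bibitem{DEKT} A.~Dvoretzky, P.~Erd\H{o}s, S.~Kakutani, and S.~J.~Taylor, \emph{Triple points of Brownian paths in 3-space}, Proc.~Cambridge Philos.~Soc.~\textbf{53}, 856 (1957).

\bibitem{SRB} G.~J.~Sz\'ekely, M.~L.~Rizzo, and N.~K.~Bakirov, \emph{Measuring and testing dependence by correlation of distances}, Ann.~Stat.~\textbf{35}, 2769 (2007).

\bibitem{SR} G.~J.~Sz\'ekely and M.~L.~Rizzo, \emph{Brownian distance covariance}, Ann.~Appl.~Stat.~\textbf{3}, 1236 (2009).

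\bibitem{Wens} V.~Wens, \emph{Brownian forgery of statistical dependences}, Front.~Appl.~Math.~Stat.~\textbf{4}, 19 (2018), arXiv:1705.01372.

\bibitem{Amir} T.~Amir, S.~J.~Gortler, I.~Avni, R.~Ravina, and N.~Dym, \emph{Neural injective functions for multisets, measures and graphs via a finite witness theorem}, Adv.~Neural Inf.~Process.~Syst.~\textbf{36} (2023).

\bibitem{FS} P.~J.~Fitzsimmons and T.~S.~Salisbury, \emph{Capacity and energy for multiparameter Markov processes}, Ann.~Inst.~H.~Poincar\'e Probab.~Stat.~\textbf{25}, 325 (1989).

\bibitem{Talagrand} M.~Talagrand, \emph{Multiple points of trajectories of multiparameter fractional Brownian motion}, Probab.~Theory Relat.~Fields \textbf{112}, 545 (1998).

\bibitem{DMX} R.~C.~Dalang, C.~Mueller, and Y.~Xiao, \emph{Polarity of points for Gaussian random fields}, Ann.~Probab.~\textbf{45}, 4700 (2017).

\bibitem{DLMX} R.~C.~Dalang, C.~Y.~Lee, C.~Mueller, and Y.~Xiao, \emph{Multiple points of Gaussian random fields}, Electron.~J.~Probab.~\textbf{26} (2021).

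\bibitem{LSXY} C.~Y.~Lee, J.~Song, Y.~Xiao, and W.~Yuan, \emph{Hitting probabilities of Gaussian random fields and collision of eigenvalues of random matrices}, Trans.~Amer.~Math.~Soc.~\textbf{376} (2023).

\bibitem{BK} I.~Benjamini and G.~Kozma, \emph{Arithmetic progressions in the trace of Brownian motion in space}, arXiv preprint (2018).

\bibitem{SS} P.~Shmerkin and V.~Suomala, \emph{Patterns in random fractals}, Amer.~J.~Math.~\textbf{142}, 683 (2020).

\bibitem{Pitt} L.~D.~Pitt, \emph{Local times for Gaussian vector fields}, Indiana Univ.~Math.~J.~\textbf{27}, 309 (1978).

\bibitem{Rosen} J.~Rosen, \emph{Self-intersections of random fields}, Ann.~Probab.~\textbf{12}, 108 (1984).

\bibitem{Weinberg} S.~Weinberg, \emph{High-energy behavior in quantum field theory}, Phys.~Rev.~\textbf{118}, 838 (1960).

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures} (Cambridge University Press, 1998).

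\end{thebibliography}

\end{document}
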